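# LEVERAGES AND THE BEST ORACLE INEQUALITIES FOR REGRESSION ON A FIXED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle inequality has a leading constant and a remainder. We ask which pairs can be achieved, by any estimator, for a given collection of linear models when the errors have only $p>2$ moments. We answer this for every nested collection, and for non-nested collections up to an optimal growth exponent. The remainder that goes with the leading constant $K$ is a weighted count of the design points whose leverage $h$ satisfies $1/(1-h)>K$. Our upper and lower bounds match up to a factor arbitrarily close to one in $K$ and up to a constant factor in the remainder. The optimum is attained by a least-squares estimator whose penalty is a quadratic form in the residuals. In general no deterministic penalty attains it. For example, with trigonometric models of dimension up to about $n/2$ and $2<p<4$, a bounded remainder is possible for $K>2$ and impossible for $K<2$.

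*Mathematics Subject Classification.* Primary 62G08; Secondary 62C20, 62J05, 60E15.

*Key words and phrases.* Model selection, oracle inequality, leverage, heavy tails, lower bound, quadratic form.

## 1. Introduction

Suppose that we observe
$$Y=s+\varepsilon\in\mathbb R^n, \tag{1}$$
where $s$ lists the values of an unknown function at $n$ design points and the $\varepsilon_i$ are i.i.d., centered, with variance one. Let $(S_m)_{m\in\mathcal M}$ be linear subspaces of $\mathbb R^n$, called models, with dimensions $D_m$ and orthogonal projectors $\Pi_m$. The least-squares estimator $\Pi_mY$ has quadratic risk $\|s-\Pi_ms\|^2+D_m$. Write $M(s)$ for the smallest of these risks. An estimator $\hat s$ satisfies an oracle inequality with leading constant $K$ and remainder $B$ if
$$\big(\mathbb E\|s-\hat s\|^{2q}\big)^{1/q}\le K\,M(s)+B\qquad\text{for all } s\in\mathbb R^n. \tag{2}$$

Baraud (2000) proved (2) for penalized criteria that include the $C_p$ of Mallows (1973), assuming that $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>2(1+q)$. His remainder is given by
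$$B^q=C\Big(1+\sum_{m:\,D_m\ge1} D_m^{1+q-p/2}\Big), \tag{3}$$
and he interprets it as the complexity of the collection relative to the tails of the errors.

The sum (3) depends on the models only through their dimensions. However, the law of $\varepsilon$ is not rotation invariant unless it is Gaussian, so the position of the models relative to the coordinate axes should matter. This leads to the question studied here: *for a given collection, which pairs $(K,B)$ can some estimator achieve in (2)?*

The answer is expressed through the leverages $h_{m,i}=(\Pi_m)_{ii}$. To see why, let $e_i$ be the $i$th coordinate vector. One large error $z$ at the point $i$ produces the same kind of data as the signal $s=ze_i$. Ignoring this signal costs $z^2$, while the model $S_m$ achieves the risk $(1-h_{m,i})z^2+D_m$. If $K(1-h_{m,i})<1$, then (2) forces the estimator to fit the spike, and hence to fit the outlier. If $K(1-h_{m,i})\ge1$, this model imposes no such constraint.

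We prove that this is the only obstruction. Let $N(x,K)$ be the number of points $i$ such that $K(1-h_{m,i})<1$ for some model with $D_m\le x$. Up to a factor $1\pm\delta$ in $K$, and up to constants, the smallest possible remainder is
$$\Gamma(K)=\max_{x\ge1}\Big(N(x,K)\,(Kx)^{q-p/2}\Big)^{1/q}. \tag{4}$$
For $q\ge1$, this holds for all nested collections as soon as $p>2q$. For a collection with $O(x^a)$ models of dimension at most $x$, it holds when $p>2(q+a)$, and we show that it fails when $p<2(q+a)$. In comparison, keeping (3) bounded at that growth rate requires $p>2(1+q+a)$. We also prove a version for each fixed error distribution.

Here are three consequences for $q=1$ and $2<p<4$.

- For dyadic piecewise polynomials, the best remainder is of order $n^{2-p/2}$ for every $K>1$.
- For trigonometric polynomials of dimension up to $n/2+1$, it is of order $n^{2-p/2}$ for $1<K<2$ and bounded for $K>2$. With a deterministic penalty it is at least of order $n^{2-p/2}$ for every $K$.
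- For algebraic polynomials on a regular grid, it is bounded if and only if the largest degree is $O(n^{2/(6-p)})$.

The first two collections are the examples of Baraud (2000), and the sum (3) has the same order for both.

Earlier results concern particular procedures or lighter tails. The asymptotic optimality of $C_p$ was established by Li (1987) under eight moments, and by Polyak and Tsybakov (1990) under four moments for orthogonal series. For Gaussian errors, Birgé and Massart (2007) identified minimal and optimal penalties. Peng (2025) obtained leading constants close to one for Mallows-type averaging under four moments, with remainders that depend on the number of models. In random design, Han and Wellner (2019) determined the effect of heavy tails on least squares, and Li and Neykov (2026) obtained minimax rates under finite variance with robust procedures.

The closest lower bound that we know is due to Mitchell and van de Geer (2008). They use spikes and Pareto errors to show that their bound for empirical risk minimization is sharp in the worst case. Our lower bound also uses spikes, but it applies to every estimator and to each given collection. Its proof is a constrained risk argument in the spirit of Brown and Low (1996).

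Our penalty starts from the leverage-corrected variance estimates discussed by MacKinnon and White (1985). Data-dependent penalties are familiar when the variance is unknown or not constant; see Andrews (1991), Arlot (2008), and Baraud, Giraud and Huet (2009). Here the variance is known and constant, and the residuals serve to cancel the diagonal of a quadratic form. The new step is to cap the spectrum of the variance estimate. This keeps the cancellation while multiplying the squared bias by essentially no more than $K$.

Section 2 defines the estimator, and Section 3 states the upper and lower bounds. Section 4 treats the three examples, and Section 5 contains the probabilistic tool. Section 6 shows that the random penalty and the growth condition are both needed. The longer proofs are in Section 7, and the classical inequalities that we use are listed in the Appendix.

The letters $c,C$ denote positive constants whose values may change. Unless stated otherwise, they depend only on the parameters $p,q,\tau,\delta,A,a$ introduced below. In particular they do not depend on $n$, $s$ or $K$.

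## 2. The statistical framework

We work in (1) with the unnormalized Euclidean norm. The variance is known and has been scaled to one. Fix $1\le q<p/2$ and $\tau\ge1$. Let $\mathcal P$ be the set of laws on $\mathbb R$ with mean zero, variance one and $p$th absolute moment at most $\tau$. When the errors have law $P$, set
$$\mathcal R_P(\hat s,s)=\big(\mathbb E\|s-\hat s\|^{2q}\big)^{1/q}.$$

The collection $(S_m)_{m\in\mathcal M}$ consists of finitely many distinct subspaces. From now on,
$$D_m=\max(1,\dim S_m),\qquad \Pi_m^\perp=I-\Pi_m,\qquad M(s)=\min_{m\in\mathcal M}\big(\|\Pi_m^\perp s\|^2+D_m\big).$$
Thus $M(s)\ge M(0)=\min_mD_m\ge1$.

**Assumption (H).** Either the collection is nested (totally ordered by inclusion), or there are $A\ge1$ and $0<a<p/2-q$ such that
$$|\{m:\ D_m\le x\}|\le Ax^a\qquad\text{for all }x\ge1. \tag{5}$$

For $K>1$, define
$$I_m=\{i:\ 1-h_{m,i}<1/K\},\qquad d_i=\min\{D_m:\ i\in I_m\},\qquad N(x,K)=|\{i:\ d_i\le x\}|,$$
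with $\min\emptyset=+\infty$. The function $\Gamma$ given by (4) is nonincreasing. Its counterpart for a single law $P$ is
$$\Delta_P(K,t)=\Big(\sum_{i=1}^n\mathbb E\big[|\varepsilon_1|^{2q}\mathbf 1\{\varepsilon_1^2>tKd_i\}\big]\Big)^{1/q},\qquad t>0. \tag{6}$$

We now define the estimator. Fix $\delta\in(0,1)$ and $K\ge1+\delta$, and put
$$\eta=\delta/20,\qquad \lambda=(1+\eta)(K-1+\eta K).$$
Note that $1+\lambda\le(1+\eta)^2K\le2K$. If the collection is nested, we first thin it in the usual way: for each integer $k\ge0$, we keep the largest model with $D_m\le(1+\eta)^k$, when there is one. Otherwise we keep all the models.

For $i\notin I_m$, let $u_{m,i}$ be the unit vector $\Pi_m^\perp e_i/\sqrt{1-h_{m,i}}$. Set
$$W_m=\sum_{i\notin I_m}h_{m,i}\,u_{m,i}u_{m,i}^{\top},\qquad G_m=\lambda\,W_m(W_m+\eta I)^{-1}, \tag{7}$$
$$\mathrm{pen}(m)=(K+1)D_m+\big(Y^\top G_mY-\operatorname{tr}G_m\big)_+ . \tag{8}$$
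The estimator is
$$\tilde s=\Pi_{\hat m}Y, \tag{9}$$
where $\hat m$ minimizes $\|Y-\Pi_mY\|^2+\mathrm{pen}(m)$ over the models that were kept.

If $r=\Pi_m^\perp Y$ is the vector of residuals, then $Y^\top W_mY=\sum_{i\notin I_m}h_{m,i}r_i^2/(1-h_{m,i})$. This is the leverage-corrected estimate mentioned in the introduction, and $G_m$ is its capped version.

## 3. Main results

### 3.1. Risk bounds for a given error distribution

**Theorem 3.1.** *Assume (H), and let $\delta\in(0,1)$ and $K\ge1+\delta$. For all $P\in\mathcal P$ and $s\in\mathbb R^n$, the estimator (9) satisfies*
$$\mathcal R_P(\tilde s,s)\le(1+\delta)K\,M(s)+C\big(K+\Delta_P(K,c)\big). \tag{10}$$

**Theorem 3.2.** *Assume (H), and let $\delta\in(0,1)$ and $K\ge1+\delta$. Let $P\in\mathcal P$ have a positive density whose logarithm is $L$-Lipschitz. Suppose that an estimator $\hat s$ and a number $B\ge0$ satisfy*
$$\mathcal R_P(\hat s,s)\le(1-\delta)K\,M(s)+B\qquad\text{for all }s\in\mathbb R^n.$$
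*Then, with $c$ depending also on $L$,*
$$B+KM(0)\ge c\,\Delta_P(K,4/\delta). \tag{11}$$

**Comments:**

- The estimator $\tilde s$ does not depend on $P$, $p$, $q$ or $\tau$. Its competitor in Theorem 3.2 may know $P$, and need not take its values in the models.
- A standardized Student law with $\nu>p$ degrees of freedom satisfies the density assumption. For this law, the quantities $\Delta_P$ in (10) and (11) both have order $\big(\sum_i(Kd_i)^{q-\nu/2}\big)^{1/q}$.
- If all leverages are at most $h<1$, then $\Delta_P(K,t)=0$ for $K\ge1/(1-h)$. Every leading constant larger than $1/(1-h)$ is then achieved with a bounded remainder.
- We do not treat $q<1$, the endpoint $p=2q$, or an unknown variance.

### 3.2. The minimax remainder

Let $\mathcal B(K)$ be the infimum of the numbers $B\ge0$ for which some estimator satisfies (2) for all $P\in\mathcal P$.

The following laws will be least favourable. For $y\ge1$, let $P_y$ be the law of $\xi+\zeta$, where $\xi$ and $\zeta$ are independent. The variable $\xi$ takes each of the values $\pm y$ with probability $y^{-p}/4$ and is zero otherwise. The variable $\zeta$ is centered Laplace with variance $1-y^{2-p}/2\in[1/2,1]$. Then $P_y$ is centered with variance one, its log-density is $2$-Lipschitz, and
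$$P_y([y,y+1])\ge y^{-p}/16. \tag{12}$$
Its $p$th absolute moment is at most some $\tau_0(p)$ that does not depend on $y$. **In this subsection and in Sections 4 and 6 we assume $\tau\ge\tau_0(p)$.**

**Corollary 3.1.** *Assume (H), and let $\delta\in(0,1)$ and $K\ge1+\delta$. Then*
$$\mathcal B\big((1+\delta)K\big)\le C\big(K+\Gamma(K)\big),\qquad \mathcal B\big((1-\delta)K\big)\ge c\,\Gamma(K)-KM(0). \tag{13}$$

*Proof.* We have $N(x,K)\le\Gamma(K)^q(Kx)^{p/2-q}$ for all $x\ge0$. Hence, for $P\in\mathcal P$,
$$\Delta_P(K,t)^q\le\mathbb E\big[|\varepsilon_1|^{2q}N\big(\varepsilon_1^2/(tK),K\big)\big]\le\tau\,t^{q-p/2}\,\Gamma(K)^q,$$
and Theorem 3.1 gives the first bound. For the second, let $x$ attain the maximum in (4), and put $t=4/\delta$ and $y^2=2tKx$. By (12),
$$\Delta_{P_y}(K,t)^q\ge N(x,K)\,y^{2q-p}/16=c\,\Gamma(K)^q.$$
Now apply Theorem 3.2. □

The next corollary identifies the best leading constant when the remainder must be bounded, and when it must vanish.

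**Corollary 3.2.**

*(i) Consider a sequence of collections that satisfy (H) with the same constants and for which $M(0)$ is bounded. Then*
$$\inf\{K>1:\ \mathcal B(K)\text{ stays bounded}\}=\inf\{K>1:\ \Gamma(K)\text{ stays bounded}\}.$$

*(ii) Assume (H) and $M(0)=1$. Let $\kappa^*$ be the infimum of the $K\ge1$ for which some estimator satisfies (2) with $B=0$ for all $P\in\mathcal P$. Then*
$$c\kappa\le\kappa^*\le C\kappa,\qquad\text{where }\ \kappa=\inf\{K\ge2:\ \Gamma(K)\le K\}.$$

*Proof.* Part (i) follows from (13), since $\delta$ is arbitrary and both $\mathcal B$ and $\Gamma$ are nonincreasing.

For (ii), take $\delta=1/2$. The upper bound follows from (13) and $M(s)\ge1$. Conversely, if $K>2\kappa^*$, then $\mathcal B(K/2)=0$. So (13) gives $\Gamma(K)\le K/c$, where we may assume $c\le1$. Then $\Gamma(K/c)\le K/c$, and therefore $\kappa\le K/c$. □

## 4. Three collections of models

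Take the design points $i/n$, $1\le i\le n$, with $n$ a power of two. We consider three nested collections.

**(a)** $S_m$ consists of the piecewise polynomials of degree at most a fixed $r$ on the cells $((j-1)2^{-m},j2^{-m}]$, for $1\le2^m\le n$.

**(b)** $S_m$ consists of the trigonometric polynomials of degree at most $2^m$, for $1\le2^m\le n/4$.

**(c)** $S_m$ consists of the algebraic polynomials of degree less than $m$, for $1\le m\le D$, where $D=D(n)\le n$.

**Proposition 4.1.** *Assume that $\gamma=1+q-p/2>0$, and fix $K>1$. As $n\to\infty$, the following hold, with constants that may depend on $K$ and $r$.*

- *For (a), $\mathcal B(K)\asymp n^{\gamma/q}$.*
- *For (b), $\mathcal B(K)\asymp n^{\gamma/q}$ if $K<2$, and $\mathcal B(K)=O(1)$ if $K>2$.*
- *For (c), $1+\mathcal B(K)\asymp1+(D^{1+\gamma}/n)^{1/q}$.*

See Section 7.4 for the proof.

**Comment:** For a non-nested example, take the step functions on the regular partitions with $m=1,\dots,n$ cells. Here $a=1$ and $h_{m,i}\le2m/n$, which gives $N(x,K)\le2Kx/(K-1)$. For $q=1$ and $p>4$, every $K>1$ is therefore achieved with a bounded remainder. The sum (3) is bounded only for $p>6$.

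## 5. A moment inequality for quadratic forms

We need a one-sided bound for indefinite quadratic forms in which the large errors appear explicitly.

**Theorem 5.1.** *Let $P\in\mathcal P$, $\Lambda\ge1$ and $0<\theta\le1$. There are $c,C$, depending only on $p,q,\tau,\Lambda,\theta$, with the following property. Let $x\ge1$, and let $Q$ be a symmetric matrix whose eigenvalues lie in $[-1,1]$ and have absolute values summing to at most $\Lambda x$. Put*
$$J(Q,x)=\sum_{i=1}^nQ_{ii}\varepsilon_i^2\,\mathbf 1\{Q_{ii}\varepsilon_i^2>cx\}.$$
*Then*
$$\mathbb E\big(\varepsilon^\top Q\varepsilon-\operatorname{tr}Q-J(Q,x)-\theta x\big)_+^q\le Cx^{q-p/2}. \tag{14}$$

Only the positive diagonal entries of $Q$ contribute to $J(Q,x)$. The proof, in Section 7.3, combines a moment bound of the type of Whittle (1960) with the truncation method of Fuk and Nagaev (1971).

**Corollary 5.1.** *Under the same assumptions,*
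$$\mathbb E\big(|\varepsilon^\top Q\varepsilon-\operatorname{tr}Q|-\theta x\big)_+^q\le Cx^{1+q-p/2}. \tag{15}$$

*Proof.* We have $|Q_{ii}|\le1$ and $\sum_i|Q_{ii}|\le\Lambda x$. By Markov's inequality, the expected number of nonzero terms in $J(Q,x)$ is at most $\Lambda/c$. The $q$th moments of these terms sum to at most $(cx)^{q-p/2}\tau\Lambda x$. So (A2) gives $\mathbb EJ(Q,x)^q\le Cx^{1+q-p/2}$. Apply this bound and (14) to $Q$ and to $-Q$. □

For nonnegative $Q$, the upper deviation in (15) also follows from Corollary 5.1 of Baraud (2000). The extra factor $x$ in (15), compared with (14), comes from the diagonal and accounts for one power of $D_m$ in (3). The matrices $G_m$ are designed to remove it.

## 6. Deterministic penalties and larger collections

The random term in (8) cannot be replaced by a better choice of constants.

**Proposition 6.1.** *Consider a nested collection whose largest model has dimension $D\ge1$, and let $K\ge1$. There is $P\in\mathcal P$ with the following property. If a penalized least-squares estimator $\hat s$ with a non-random penalty satisfies $\mathcal R_P(\hat s,s)\le KM(s)+B$ for all $s$, with $B\ge0$, then*
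$$B+KM(0)\ge c(p,q,K)\,D\,n^{(1-p/2)/q}.$$

For collection (b), this forces a remainder of order at least $n^{\gamma/q}$, however large the fixed constant $K$ is. For collection (c) with $q=1$ and $p=3$, a deterministic penalty can have a bounded remainder only if $D=O(n^{1/2})$. The estimator (9) has one throughout the optimal range $D=O(n^{2/3})$.

The exponent in (H) cannot be increased.

**Proposition 6.2.** *Let $a>p/2-q$ and $K\ge1$. There is a sequence of collections satisfying (5) with $A=2$, and with $M(0)=1$, such that $\max_{m,i}h_{m,i}\to0$ and $\mathcal B(K)\to\infty$.*

Along this sequence, $\Gamma(K')$ eventually vanishes for each $K'>1$. Hence (13) fails.

## 7. Proofs

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a real random variable $X$, and we often use
$$\mathbb E(|X|-t)_+^q\le t^{q-p}\,\mathbb E|X|^p,\qquad t>0. \tag{16}$$

We also need a counting bound. If $K\ge1+\delta$ and $i\in I_m$, then $h_{m,i}\ge\delta/2$. Since $\sum_ih_{m,i}\le D_m$, we get $|I_m|\le2D_m/\delta$. In the nested case the sets $I_m$ increase with the model, so $N(x,K)\le2x/\delta$. Under (5), we have $N(x,K)\le2Ax^{1+a}/\delta$, and $2(1+a)\le2(q+a)<p$. In both cases,
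$$\sum_i\mathbb P(\varepsilon_i^2>tKd_i)\le\mathbb E\,N(\varepsilon_1^2/t,K)\le C(t). \tag{17}$$

### 7.1. Proof of Theorem 3.1

We shall prove (10) under (5), with $1+13\eta$ in place of $1+\delta$. This is enough, for the following reason. A thinned nested collection has at most $2+\log x/\log(1+\eta)$ models with $D_m\le x$, so it satisfies (5) with $a=(p/2-q)/2$. Each original model $S_m$ lies in a kept model $S_{m'}$ with $D_{m'}\le(1+\eta)D_m$. Thus thinning multiplies $M(s)$ by at most $1+\eta$, and it can only increase the $d_i$. Finally, $(1+13\eta)(1+\eta)\le1+\delta$.

**Claim.** *For every $m$,*
$$0\preceq G_m\preceq\lambda\Pi_m^\perp,\qquad \operatorname{tr}G_m\le\lambda D_m/\eta,\qquad (G_m)_{ii}\ge(1+\eta)h_{m,i}\ \text{ for } i\notin I_m. \tag{18}$$

The matrix $G_m$ is symmetric, vanishes on $S_m$, and has its eigenvalues in $[0,\lambda]$. This proves the first assertion. The second follows from $G_m\preceq\lambda W_m/\eta$ and $\operatorname{tr}W_m\le D_m$.

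For the third, fix $i\notin I_m$, and write $h=h_{m,i}$ and $u=u_{m,i}$. We have $W_m+\eta I\succeq huu^\top+\eta I$. Inversion reverses the order of positive definite matrices, so $u^\top(W_m+\eta I)^{-1}u\le1/(h+\eta)$. Since $G_m=\lambda\big(I-\eta(W_m+\eta I)^{-1}\big)$ and $h\le1-1/K$,
$$(G_m)_{ii}=(1-h)\,u^\top G_mu\ge\lambda h\,\frac{1-h}{h+\eta}\ge\frac{\lambda h}{K-1+\eta K}=(1+\eta)h.$$
The claim is proved.

**The error terms.** Set
$$b_m=\|\Pi_m^\perp s\|^2,\qquad \beta_m=s^\top G_ms,\qquad Z_m=\|\Pi_m\varepsilon\|^2,\qquad T_m=\varepsilon^\top G_m\varepsilon-\operatorname{tr}G_m.$$
The loss of $\Pi_mY$ is $\ell_m=b_m+Z_m$, and (18) gives $0\le\beta_m\le\lambda b_m$. Let $m^*$ satisfy $b_{m^*}+D_{m^*}=M(s)$, and abbreviate $M(s)$ to $M$. Define
$$\begin{aligned}
X_1&=\max_m\big(2|\langle\Pi_m^\perp s,\varepsilon\rangle|-\eta b_m-\eta D_m\big)_+,\\
X_2&=\max_m\big(2|\langle G_ms,\varepsilon\rangle|-\eta\beta_m-\eta KD_m\big)_+,\\
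X_3&=\max_m\big((1+\eta)(Z_m-D_m)-T_m-\eta KD_m\big)_+,\\
X_4&=\max_{m:\,D_m\le4M}\big(|Z_m-\dim S_m|-\eta M\big)_+,\\
X_5&=(T_{m^*}-\eta KM)_+,
\end{aligned}$$
and $X=1+X_1+\dots+X_5$. By (5) and summation over dyadic ranges of dimensions,
$$\sum_mD_m^{q-p/2}\le C. \tag{19}$$

If $z>0$ and $\|w\|^2\le z$, then (A1) and (16) give
$$\mathbb E\big(2|\langle w,\varepsilon\rangle|-\eta z/2\big)_+^q\le Cz^{q-p/2}.$$
For $X_1$, apply this with $w=\Pi_m^\perp s$ and $z=b_m+D_m$. For $X_2$, apply it with $w=G_ms/K$ and $z=2(\beta_m/K+D_m)$, noting that $\|G_ms\|^2\le2K\beta_m$. In both cases $z\ge D_m$, so (19) yields
$$\|X_1\|_q+\|X_2\|_q\le CK. \tag{20}$$

For $X_3$, consider
$$Q_m=\frac{(1+\eta)\Pi_m-G_m}{2K}.$$
The matrices $\Pi_m$ and $G_m$ have orthogonal ranges. By (18), Theorem 5.1 therefore applies to $Q_m$ with $x=D_m$, $\Lambda=2/\eta$ and $\theta=\eta/2$. Again by (18), the entry $(Q_m)_{ii}$ can be positive only if $i\in I_m$. In that case $(Q_m)_{ii}\le1/K$ and $d_i\le D_m$. Hence, for all $m$ simultaneously,
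$$K\,J(Q_m,D_m)\le J^*:=\sum_i\varepsilon_i^2\,\mathbf 1\{\varepsilon_i^2>cKd_i\}.$$
Since $\operatorname{tr}\Pi_m\le D_m$, it follows that
$$X_3\le2J^*+2K\max_m\big(\varepsilon^\top Q_m\varepsilon-\operatorname{tr}Q_m-J(Q_m,D_m)-\eta D_m/2\big)_+.$$
By (17) and (A2), $\|J^*\|_q\le C\Delta_P(K,c)$. Together with (14) and (19), this gives
$$\|X_3\|_q\le C\big(K+\Delta_P(K,c)\big). \tag{21}$$

Finally, apply Corollary 5.1 with $x=M$ to $G_{m^*}/(2K)$, and to each of the at most $A(4M)^a$ projectors that occur in $X_4$. We obtain
$$\|X_4\|_q+\|X_5\|_q\le CKM^\omega,\qquad \omega=(1+a+q-p/2)_+/q<1. \tag{22}$$

**Three bounds on the criterion.** The index $\hat m$ minimizes
$$\Phi(m)=\|Y-\Pi_mY\|^2+\mathrm{pen}(m)-\|\varepsilon\|^2=b_m+2\langle\Pi_m^\perp s,\varepsilon\rangle-Z_m+\mathrm{pen}(m).$$
We shall use the identity
$$Y^\top G_mY-\operatorname{tr}G_m=\beta_m+2\langle G_ms,\varepsilon\rangle+T_m.$$

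First, at $m^*$ we have $Z_{m^*}\ge D_{m^*}-1-\eta M-X_4$ and
$$\mathrm{pen}(m^*)\le(K+1)D_{m^*}+(1+\eta)\beta_{m^*}+2\eta KM+X_2+X_5.$$
Since $(1+\eta)(1+\lambda)\le(1+\eta)^3K\le(1+4\eta)K$, this gives
$$\Phi(m^*)\le(1+\eta)(1+\lambda)b_{m^*}+KD_{m^*}+4\eta KM+X\le(1+8\eta)KM+X. \tag{23}$$

Second, for every $m$,
$$\begin{aligned}
\mathrm{pen}(m)&\ge(K+1)D_m+T_m-\eta KD_m-X_2\\
&\ge(K+1)D_m+(1+\eta)(Z_m-D_m)-2\eta KD_m-X_2-X_3.
\end{aligned}$$
Consequently,
$$\Phi(m)\ge(1-\eta)b_m+\eta Z_m+(1-4\eta)KD_m-X\ge\eta\ell_m+KD_m/2-X. \tag{24}$$

Third, if $D_m\le4M$, we use only $\mathrm{pen}(m)\ge2D_m$ and obtain
$$\Phi(m)\ge(1-\eta)\ell_m-(2-\eta)(Z_m-D_m)-X_1\ge(1-\eta)\ell_m-2\eta M-2X. \tag{25}$$

**Conclusion.** We have $\Phi(\hat m)\le\Phi(m^*)$. If $D_{\hat m}>4M$, then (23) and (24) give $\eta\ell_{\hat m}\le2X$, because $1+8\eta\le2$. Otherwise, (23) and (25) give $(1-\eta)\ell_{\hat m}\le(1+10\eta)KM+3X$. As $\eta\le1/20$, in both cases
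$$\|s-\tilde s\|^2\le(1+12\eta)KM+2X/\eta.$$
Take $L^q$ norms and use (20)–(22). Since $\omega<1$, the term $CKM^\omega$ is at most $\eta KM+C'K$. This proves (10) with the factor $1+13\eta$. □

### 7.2. Proof of Theorem 3.2

We write $\mathbb E_s$ for the expectation when the mean of $Y$ is $s$.

**Lemma 7.1.** *Let $\delta\in(0,1]$, and let $P\in\mathcal P$ have a positive density $f$ such that $\log f$ is $L$-Lipschitz. Let $s_0\in\mathbb R^n$, and let $E_1,\dots,E_n$ be Borel subsets of $\mathbb R\setminus\{0\}$. Suppose that*
$$\mathbb E_{s_0+ze_i}\|\hat s-s_0-ze_i\|^2\le(1-\delta/2)z^2\qquad\text{for all } i\text{ and all } z\in E_i.$$
*Then*
$$\mathbb E_{s_0}\|\hat s-s_0\|^{2q}\ge c(q,\delta,L)\sum_i\int_{E_i}|z|^{2q}f(z)\,dz.$$

*Proof.* Fix $i$, and let $\varphi(Y)$ be the $i$th coordinate of $\hat s-s_0$. For $w\in\mathbb R$, put
$$g(w)=\mathbb E\Big|\varphi\Big(s_0+we_i+\sum_{j\ne i}\varepsilon_je_j\Big)\Big|^{2q}.$$
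Let $z\in E_i$, and let the mean be $s_0+ze_i$. By Markov's inequality,
$$\mathbb P\big(|\varphi-z|>(1-\delta/8)|z|\big)\le\frac{1-\delta/2}{(1-\delta/8)^2}\le1-\delta/4.$$
With $u_0=\sqrt{8/\delta}$, we also have $\mathbb P(|\varepsilon_i|>u_0)\le\delta/8$. So with probability at least $\delta/8$, both $|\varphi|\ge\delta|z|/8$ and $|\varepsilon_i|\le u_0$ hold. Therefore
$$(\delta/8)^{2q+1}|z|^{2q}\le\int_{-u_0}^{u_0}g(z+u)f(u)\,du.$$
Multiply by $f(z)$, use $f(z)\le e^{Lu_0}f(z+u)$ inside the integral, and integrate over $z\in E_i$. This gives
$$(\delta/8)^{2q+1}\int_{E_i}|z|^{2q}f(z)\,dz\le e^{Lu_0}\int_{\mathbb R} g(w)f(w)\,dw=e^{Lu_0}\,\mathbb E_{s_0}|\varphi|^{2q}.$$
Now sum over $i$ and use $\sum_i|v_i|^{2q}\le\|v\|^{2q}$, which holds because $q\ge1$. □

To prove the theorem, take $s_0=0$, $t=4/\delta$ and
$$E_i=\{z:\ z^2\ge t(Kd_i+B)/2\}.$$
This set is empty if $d_i=\infty$. If $d_i<\infty$, the model that defines $d_i$ shows that $M(ze_i)\le z^2/K+d_i$. For $z\in E_i$, Jensen's inequality then gives
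$$\mathbb E_{ze_i}\|\hat s-ze_i\|^2\le(1-\delta)z^2+Kd_i+B\le(1-\delta/2)z^2.$$
By Lemma 7.1 and the assumption at $s=0$,
$$\sum_i\int_{E_i}|z|^{2q}f(z)\,dz\le C\big(KM(0)+B\big)^q.$$
If $z^2>tKd_i$ and $z\notin E_i$, then $z^2<tB$. By (17), these values of $z$ contribute at most $CB^q$ to $\Delta_P(K,t)^q$. Adding the two contributions proves (11). □

### 7.3. Proof of Theorem 5.1

The assumptions imply $|Q_{ii}|\le1$, $\sum_i|Q_{ii}|\le\Lambda x$ and $\sum_{i,j}Q_{ij}^2\le\Lambda x$. Write
$$\varepsilon^\top Q\varepsilon-\operatorname{tr}Q=O+\sum_i(y_i-\mathbb Ey_i),\qquad y_i=Q_{ii}\varepsilon_i^2,\qquad O=2\sum_j\varepsilon_j\sum_{i<j}Q_{ij}\varepsilon_i.$$
Two applications of (A1), first in $j$ and then in $i$, give $\|O\|_p^2\le C\sum_{i<j}Q_{ij}^2\le Cx$. By (16),
$$\mathbb E(O-\theta x/3)_+^q\le Cx^{q-p/2}. \tag{26}$$

For the diagonal part, put
$$\rho=\min(p/2,2)-1,\qquad c=\frac{\rho\theta}{6p},\qquad b=cx,\qquad \bar y_i=y_i\mathbf 1\{|y_i|\le b\}.$$
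Then $\sum_iy_i\le\sum_i\bar y_i+J(Q,x)$. From $\sum_i\mathbb E|y_i|^{1+\rho}\le\tau\Lambda x$ we deduce
$$\sum_i|\mathbb Ey_i-\mathbb E\bar y_i|\le\tau\Lambda x\,b^{-\rho},\qquad \sum_i\mathbb E\bar y_i^2\le v:=\tau\Lambda x\,b^{1-\rho}.$$
Choose $x_0\ge2$, depending only on $p,\tau,\Lambda,\theta$, such that for all $x\ge x_0$,
$$\tau\Lambda b^{-\rho}\le\frac\theta3\qquad\text{and}\qquad\frac{3e\tau\Lambda}{2\theta}\,b^{-\rho}\le x^{-\rho/2}.$$

Suppose that $x\ge x_0$, and set $V=\sum_i(\bar y_i-\mathbb E\bar y_i)$. The first condition on $x_0$ gives
$$\varepsilon^\top Q\varepsilon-\operatorname{tr}Q-J(Q,x)-\theta x\le(O-\theta x/3)+(V-\theta x/3).$$
The summands of $V$ are at most $2b$. For $t=(1+u)\theta x/3$ with $u\ge0$, inequality (A3) and the second condition on $x_0$ give
$$\mathbb P(V>t)\le\Big(\frac{ev}{2bt}\Big)^{t/(2b)}\le x^{-\rho t/(4b)}=x^{-p(1+u)/2}.$$
Hence
$$\mathbb E(V-\theta x/3)_+^q\le x^{q-p/2}\int_0^\infty qu^{q-1}2^{-pu/2}\,du\le Cx^{q-p/2}.$$
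Together with (26), this proves (14) for $x\ge x_0$.

If $1\le x<x_0$, the left-hand side of (14) is at most $\big(\|O\|_q+\sum_i\|y_i-\mathbb Ey_i\|_q\big)^q\le C$. This suffices after enlarging the constant. □

### 7.4. Proof of Proposition 4.1

In this proof the constants may depend on $K$ and $r$. In all three cases $M(0)$ is bounded. By Corollary 3.1 with $\delta$ small, it is enough to prove the stated estimates for $\Gamma(K)$.

For a nested collection, $N(x,K)\le\min\{n,Kx/(K-1)\}$, and so $\Gamma(K)^q\le Cn^\gamma$. The reverse inequality holds whenever $N(n,K)=n$.

In case (a), the last model is $\mathbb R^n$, so $N(n,K)=n$ for all $K>1$.

In case (b), the orthogonality of the discrete Fourier basis gives $h_{m,i}=D_m/n$, whose largest value is $1/2+1/n$. Thus $N(n,K)=n$ if $K<2$, and $N(\cdot,K)=0$ for large $n$ if $K>2$.

In case (c), we use the classical difference operator of the discrete Chebyshev polynomials; see Karlin and McGregor (1961). Put $w_j=j(n-j)$, and for $g\in\mathbb R^n$ set
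$$(Hg)(j)=w_{j-1}\big(g(j)-g(j-1)\big)-w_j\big(g(j+1)-g(j)\big).$$
Since $w_0=w_n=0$, this defines a symmetric operator on $\mathbb R^n$, with
$$\langle g,Hg\rangle=\sum_{j=1}^{n-1}w_j\big(g(j+1)-g(j)\big)^2.$$
It maps $j^k$ to $k(k+1)j^k$ plus terms of lower degree. So it preserves each $S_m$, and the orthogonal polynomial of degree $k$ is an eigenvector with eigenvalue $k(k+1)$. In particular $H\succeq m^2\Pi_m^\perp$, which gives
$$1-h_{m,i}\le H_{ii}/m^2\le2in/m^2. \tag{27}$$

For a bound in the other direction, let $g\in S_m$ have norm one, so that $\langle g,Hg\rangle\le m^2$. Let $i\le(n+1)/2$. There is an integer $j\in[i,i+n/4]$ with $g(j)^2\le4/n$, and $w_l\ge in/4$ for $i\le l<j$. By the Cauchy–Schwarz inequality,
$$g(i)^2\le g(j)^2+\sum_{l=i}^{j-1}\big|g(l+1)^2-g(l)^2\big|\le\frac4n+\frac{4m}{\sqrt{in}}\le\frac{8m}{\sqrt{in}}.$$
Maximizing over $g$ and using the symmetry $i\mapsto n+1-i$, we get
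$$h_{m,i}\le\frac{8m}{\sqrt{n\min(i,n+1-i)}}. \tag{28}$$

By (28), $N(x,K)\le Cx^2/n$. By (27), $N(D,K)\ge D^2/(2Kn)-1$. The maximum in (4) is attained at some $x\le D$, so $1+\Gamma(K)^q\asymp1+D^{1+\gamma}/n$. □

### 7.5. Proof of Proposition 6.1

Take $P=P_y$ with $y^2=64Kn$. We may assume $B\le D$, since otherwise there is nothing to prove. Let $S_*$ be the largest model, with projector $\Pi_*$ and leverages $h_i$. Put $\mu=\mathrm{pen}(*)-\min_m\mathrm{pen}(m)$.

We first show that $\mu\le16KD$. This is clear if $\mu<8D$, so suppose that $\mu\ge8D$. Choose $s\in S_*$ orthogonal to all the other models, with $\|s\|^2=\mu/4$. Selecting $S_*$ requires $\|\Pi_*Y\|^2\ge\mu$, and hence $\|\Pi_*\varepsilon\|^2\ge\mu/4$. This event has probability at most $4D/\mu\le1/2$. Any other choice has loss at least $\mu/4$. Therefore $\mu/8\le KD+B\le2KD$.

Now let $s=0$. Comparing the selected model with $S_*$ shows that the loss is at least $\|\Pi_*\varepsilon\|^2-\mu$. Let $F=\{i:\ h_i\ge D/(2n)\}$. Then $\sum_{i\in F}h_i\ge D/2$, and $h_iy^2\ge2\mu$ for $i\in F$.

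Write $\varepsilon_j=\xi_j+\zeta_j$ as in the definition of $P_y$. Let $\Omega_i$ be the event that $\xi_i\ne0$ and $\xi_j=0$ for all $j\ne i$. These events are disjoint, and $\mathbb P(\Omega_i)\ge y^{-p}/4$ because $ny^{-p}\le1$. The vector $(\zeta_j)$ is symmetric, so given $\Omega_i$ we have $\|\Pi_*\varepsilon\|^2\ge h_iy^2$ with probability at least $1/2$. It follows that
$$\big(KM(0)+B\big)^q\ge\frac{y^{-p}}8\sum_{i\in F}\Big(\frac{h_iy^2}2\Big)^q\ge c\,y^{2q-p}D^qn^{1-q}=c(p,q,K)\,D^qn^{1-p/2}.\qquad\square$$

### 7.6. Proof of Proposition 6.2

For an integer $D\ge2$, put $T=\lfloor D^a\rfloor$, $y^2=6KD$ and $n=D^3+T$. Split the coordinates into $D$ blocks of length $D^2$ and a set $F$ of $T$ further coordinates. Let $s_0$ be the indicator of the first block, and let $U$ be the span of the indicators of the other $D-1$ blocks. The collection consists of $\mathbb Rs_0$ and the $D$-dimensional models
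$$S_j=U\oplus\mathbb R(s_0+ye_j),\qquad j\in F.$$
It satisfies (5) with $A=2$, and all its leverages are at most $y^2/D^2=6K/D$.

Suppose that an estimator satisfies (2) under $P_y$, with $B\le D$. For $j\in F$ and $z\in[y,y+1]$, we have $M(s_0+ze_j)\le1+D$. The quadratic risk at $s_0+ze_j$ is therefore at most $3KD\le z^2/2$.

Apply Lemma 7.1 with $\delta=1$, taking $E_j=[y,y+1]$ for $j\in F$ and $E_j=\emptyset$ otherwise. Since $M(s_0)=1$, (12) gives
$$(K+B)^q\ge c\,Ty^{2q-p}\ge c(p,q,K)\,D^{a+q-p/2}.$$
Hence
$$\mathcal B(K)\ge\min\big\{D,\ c(p,q,K)\,D^{(a+q-p/2)/q}-K\big\},$$
which tends to infinity with $D$. □

## 8. Appendix

We use three classical inequalities.

**Burkholder's inequality.** Let $\xi_1,\dots,\xi_n$ be martingale differences and $p\ge2$. The square function inequality (Burkholder, 1973), followed by Minkowski's inequality, gives
$$\Big\|\sum_i\xi_i\Big\|_p^2\le C(p)\sum_i\|\xi_i\|_p^2. \tag{A1}$$

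**Rosenthal's inequality.** Let $\xi_1,\dots,\xi_n$ be independent and nonnegative, and let $q\ge1$. Rosenthal (1970) proved that
$$\mathbb E\Big(\sum_i\xi_i\Big)^q\le C(q)\Big[\sum_i\mathbb E\xi_i^q+\Big(\sum_i\mathbb E\xi_i\Big)^q\Big].$$
Put $\nu=\sum_i\mathbb P(\xi_i>0)$. Hölder's inequality gives $(\sum_i\mathbb E\xi_i)^q\le\nu^{q-1}\sum_i\mathbb E\xi_i^q$, and so
$$\mathbb E\Big(\sum_i\xi_i\Big)^q\le C(q)\,(1+\nu^{q-1})\sum_i\mathbb E\xi_i^q. \tag{A2}$$

**Bennett's inequality.** Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\xi_i\le\beta$ and $\sum_i\mathbb E\xi_i^2\le v$, where $\beta,v>0$. Put $\phi(u)=(1+u)\log(1+u)-u$, so that $\phi(u)\ge u\log(u/e)$. By Bennett (1962), for all $t>0$,
$$\mathbb P\Big(\sum_i\xi_i>t\Big)\le\exp\Big(-\frac v{\beta^2}\,\phi\Big(\frac{\beta t}v\Big)\Big)\le\Big(\frac{ev}{\beta t}\Big)^{t/\beta}. \tag{A3}$$
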